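\documentclass{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{A short proof of likelihood ratio ordering for parallel systems\\ from multiple-outlier Weibull models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider two parallel systems, each with $n$ independent Weibull components of a common shape $0<\alpha\le1$, and suppose that the scale parameters of the second system take at most two values and majorize those of the first. We give a short proof that the second lifetime is the larger in the likelihood ratio order. This contains the theorem of Torrado and Kochar, in which both systems have at most two types of components. The proof consists of bounding three concave functions of one variable by their chords.
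\end{abstract}

\section{Introduction}

Heterogeneity among the components of a parallel system tends to lengthen its life. For two exponential components, \citet{DKR} showed that majorization of the hazard rates implies likelihood ratio ordering of the system lifetimes. \citet{ZB11,ZB12} characterized this ordering by weak majorization when one pair of rates is nested in the other, first for two components and then for two types of components (the multiple-outlier model). They also treated proportional hazard rates.

Write $W(\alpha,\lambda)$ for the Weibull law with distribution function $1-e^{-(\lambda t)^\alpha}$, $t>0$. Given a positive vector $\bm\lambda=(\lambda_1,\ldots,\lambda_n)$, let $X^\lambda_{n:n}$ be the maximum of independent random variables with laws $W(\alpha,\lambda_i)$. Its distribution function, reverse hazard rate and density are
\begin{equation}\label{eq:basic}
F_\lambda(t)=\prod_{i=1}^n\bigl(1-e^{-(\lambda_it)^\alpha}\bigr),\qquad
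r_\lambda(t)=\frac{\alpha}{t}\sum_{i=1}^n u\bigl((\lambda_it)^\alpha\bigr),\qquad
f_\lambda=F_\lambda r_\lambda,
\end{equation}
where $u(x)=x/(e^x-1)$. The main theorem of \citet{TK} states that, for $0<\alpha\le1$ and $p+q=n$,
\begin{equation}\label{eq:TK}
(\underbrace{\lambda_1,\ldots,\lambda_1}_{p},\underbrace{\lambda_2,\ldots,\lambda_2}_{q})
\preceq^m
(\underbrace{\theta_1,\ldots,\theta_1}_{p},\underbrace{\theta_2,\ldots,\theta_2}_{q})
\ \Longrightarrow\ X^\lambda_{n:n}\le_{lr}X^\theta_{n:n}.
\end{equation}
This is their Theorem 4.7, and their Theorem 4.4 when $n=2$; we use the numbering of the arXiv version. Related comparisons are given by \citet{KX} and \citet{FB} when one system is homogeneous, and by \citet{KT}, \citet{WZ} and \citet{W} under other conditions on the parameters.

The difficulty in (\ref{eq:TK}) is to show that $r_\theta/r_\lambda$ increases. Torrado and Kochar differentiate a quotient of two sums with respect to the parameters and check the derivative criterion for Schur-convexity. For this they need the monotonicity of $xe^x(1+x-e^x)/(e^x-1)^3$, which takes four further differentiations.

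In this article that step is replaced by one observation. In the variables $y_i=e^{\lambda_it}-1$ (take $\alpha=1$), the quantity $-tr_\lambda'/r_\lambda$ is an average of a concave function of $y_i$ with weights proportional to $\lambda_i/y_i$. When the function is replaced by its chord, the $y_i$ cancel and only $\sum\lambda_i$ and $r_\lambda$ remain. No Schur-convexity criterion or other theorem on majorization is needed, and the multiplicities $p,q$ never appear. The argument also allows $\bm\lambda$ to take any number of distinct values.

The remaining ingredients are known. Treating the two factors of $f=Fr$ separately is the approach of \citet{DKR} and \citet{TK}; see also Theorem 1.C.4 of \citet{SS}. The time change from Weibull to exponential laws is standard, and bounding an average by a chord is the Edmundson--Madansky inequality \citep{M}.

Section \ref{sec:def} fixes the terminology and Section \ref{sec:pre} contains two elementary lemmas. In Section \ref{sec:main} we prove (\ref{eq:TK}) and then recover the other theorems of \citet{TK}.

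\section{Basic definitions}\label{sec:def}

Monotonicity is always meant in the weak sense. Let $X$ and $Y$ have distribution functions $F_X,F_Y$ and positive continuous densities $f_X,f_Y$ on $(0,\infty)$.

\begin{definition}
We write $X\le_{rh}Y$ (reverse hazard rate order) if $F_Y/F_X$ is increasing, equivalently if $f_X/F_X\le f_Y/F_Y$. We write $X\le_{lr}Y$ (likelihood ratio order) if $f_Y/f_X$ is increasing.
\end{definition}

Denote the ordered coordinates of a vector $\bm x$ by $x_{(1)}\le\cdots\le x_{(n)}$.

\begin{definition}
We write $\bm\lambda\preceq^w\bm\theta$ (weak majorization) if $\sum_{i\le j}\lambda_{(i)}\ge\sum_{i\le j}\theta_{(i)}$ for $j=1,\ldots,n$. If in addition equality holds for $j=n$, we write $\bm\lambda\preceq^m\bm\theta$ (majorization).
\end{definition}

Most pairs of vectors below will satisfy, for some $0<a\le b$,
\begin{equation}\label{eq:C}
\theta_i\in\{a,b\}\quad\text{and}\quad\lambda_i\in[a,b],\qquad i=1,\ldots,n.
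\end{equation}

\section{Preliminary results}\label{sec:pre}

\begin{lemma}\label{lem:chord}
Let $\varphi$ be increasing and concave on $[a,b]$.
\begin{itemize}
\item[(a)] There are $A\ge0$ and $B\in\mathbb R$ such that $\varphi(x)\ge Ax+B$ on $[a,b]$, with equality at $a$ and $b$.
\item[(b)] If (\ref{eq:C}) holds and $\sum\lambda_i\ge\sum\theta_i$, then $\sum\varphi(\lambda_i)\ge\sum\varphi(\theta_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), take the chord, or the constant $\varphi(a)$ if $a=b$. Then (b) follows from
\[
\sum\varphi(\lambda_i)\ge A\sum\lambda_i+nB\ge A\sum\theta_i+nB=\sum\varphi(\theta_i).
\]
\end{proof}

\begin{lemma}\label{lem:ug}
On $(0,\infty)$, the function $u(x)=x/(e^x-1)$ is decreasing and convex, and the function
\[
g(y)=\frac{(1+y)\log(1+y)}{y}
\]
is increasing and concave.
\end{lemma}

\begin{proof}
The function $1/u(x)=\int_0^1e^{sx}\,ds$ increases, and $\tanh(x/2)\le x/2$ gives
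\[
u''(x)=\frac{e^x}{(e^x-1)^2}\Bigl(x\coth\frac x2-2\Bigr)\ge0.
\]
Next,
\[
g(y)=\int_0^1\frac{1+y}{1+sy}\,ds,\qquad\text{so}\qquad g'(y)=\int_0^1\frac{1-s}{(1+sy)^2}\,ds,
\]
which is positive and decreasing.
\end{proof}

\section{Main results}\label{sec:main}

We begin with a comparison that holds for every value of the common shape parameter.

\begin{theorem}\label{th:gen}
Let $\alpha>0$. Suppose that (\ref{eq:C}) holds and that $\sum\lambda_i^\alpha\ge\sum\theta_i^\alpha$. Then $X^\lambda_{n:n}\le_{rh}X^\theta_{n:n}$, the ratio $r_\theta/r_\lambda$ is increasing, and $X^\lambda_{n:n}\le_{lr}X^\theta_{n:n}$.
\end{theorem}

\begin{proof}
By (\ref{eq:basic}), the ratios $F_\theta/F_\lambda$, $r_\theta/r_\lambda$ and $f_\theta/f_\lambda$ at time $t$ equal the corresponding ratios at time $t^\alpha$ for exponential components with rates $\theta_i^\alpha$ and $\lambda_i^\alpha$. These rates satisfy (\ref{eq:C}) with endpoints $a^\alpha,b^\alpha$, so we may assume that $\alpha=1$.

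Fix $t>0$. Lemma \ref{lem:chord}(b) with $\varphi(x)=-u(xt)$ gives
\begin{equation}\label{eq:rh}
r_\lambda(t)\le r_\theta(t).
\end{equation}
Put $y_i=e^{\lambda_it}-1$. Then $dy_i/dt=\lambda_i(1+y_i)$ and $\lambda_it=\log(1+y_i)$, so
\begin{equation}\label{eq:key}
r_\lambda(t)=\sum_{i=1}^n\frac{\lambda_i}{y_i},\qquad
-t\,r_\lambda'(t)=\sum_{i=1}^n\frac{\lambda_i}{y_i}\,g(y_i).
\end{equation}
By Lemmas \ref{lem:chord}(a) and \ref{lem:ug}, $g(y)\ge Ay+B$ on $[e^{at}-1,e^{bt}-1]$, with $A\ge0$ and with equality at both ends. Substitution in (\ref{eq:key}) gives $-tr_\lambda'(t)\ge A\sum\lambda_i+Br_\lambda(t)$. For $\bm\theta$ the same relation holds with equality, since each $\theta_i$ is $a$ or $b$. Therefore, by (\ref{eq:rh}) and $\sum\lambda_i\ge\sum\theta_i$,
\[
-\frac{t\,r_\lambda'(t)}{r_\lambda(t)}
\ \ge\ A\,\frac{\sum\lambda_i}{r_\lambda(t)}+B
\ \ge\ A\,\frac{\sum\theta_i}{r_\theta(t)}+B
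\ =\ -\frac{t\,r_\theta'(t)}{r_\theta(t)}.
\]
As $t$ was arbitrary, $r_\theta/r_\lambda$ is increasing. So is $F_\theta/F_\lambda$, by (\ref{eq:rh}), and hence so is their product $f_\theta/f_\lambda$.
\end{proof}

The next statement contains (\ref{eq:TK}).

\begin{theorem}\label{th:main}
Let $0<\alpha\le1$, and let $\bm\lambda,\bm\theta\in(0,\infty)^n$, where the coordinates of $\bm\theta$ take at most two values. If $\bm\lambda\preceq^m\bm\theta$, then $r_\theta/r_\lambda$ is increasing and
\[
X^\lambda_{n:n}\le_{lr}X^\theta_{n:n}.
\]
\end{theorem}

\begin{proof}
By the definition of majorization, $\sum\lambda_i=\sum\theta_i$ and $\theta_{(1)}\le\lambda_{(1)}\le\lambda_{(n)}\le\theta_{(n)}$. Thus (\ref{eq:C}) holds with $a=\theta_{(1)}$ and $b=\theta_{(n)}$. Lemma \ref{lem:chord}(b) with $\varphi(x)=x^\alpha$ gives $\sum\lambda_i^\alpha\ge\sum\theta_i^\alpha$, and Theorem \ref{th:gen} applies.
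\end{proof}

This completes the proof of Theorems 4.3, 4.4, 4.6 and 4.7 of \citet{TK}. The pairs $(\lambda_1,\lambda_2)$ and $(\theta_1,\theta_2)$ in (\ref{eq:TK}) may be oppositely ordered, as in $(7,4,4)\preceq^m(1,7,7)$; this needs no separate treatment. The last proof uses only (\ref{eq:C}) and $\sum\lambda_i\ge\sum\theta_i$, so it also gives their Theorem 4.11, in which $n=2$, $0<\alpha\le1$, $\theta_1\le\lambda_1\le\lambda_2\le\theta_2$ and $\bm\lambda\preceq^w\bm\theta$.

The restriction on $\bm\theta$ in Theorem \ref{th:main} cannot be dropped. For exponential components this is known from \citet{BEP}; the following example works for every $\alpha>0$.

\begin{example}
Take $\bm\lambda=(1,3,3)\preceq^m\bm\theta=(1,2,4)$. By (\ref{eq:basic}), $f_\theta/f_\lambda$ tends to $(8/9)^\alpha$ at $0$ and to $1$ at infinity. If it were increasing, we would have $f_\theta\le f_\lambda$ everywhere, with strict inequality near $0$. This is impossible for two probability densities.
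\end{example}

The condition on the sums in Theorem \ref{th:gen} is also necessary. For two multiple-outlier systems with nested parameters, this characterization is due to \citet{ZB12}.

\begin{corollary}
Let $\alpha>0$ and assume (\ref{eq:C}). Then
\[
\sum\lambda_i^\alpha\ge\sum\theta_i^\alpha
\iff X^\lambda_{n:n}\le_{lr}X^\theta_{n:n}
\iff X^\lambda_{n:n}\le_{rh}X^\theta_{n:n}.
\]
\end{corollary}

\begin{proof}
The first condition implies the second by Theorem \ref{th:gen}. The second implies the third on integrating $f_\theta(s)f_\lambda(t)\le f_\lambda(s)f_\theta(t)$ over $0<s<t$. Finally, $u(x)=1-x/2+O(x^2)$ yields
\[
r_\theta(t)-r_\lambda(t)=\frac{\alpha t^{\alpha-1}}{2}\Bigl(\sum\lambda_i^\alpha-\sum\theta_i^\alpha+O(t^\alpha)\Bigr),\qquad t\downarrow0,
\]
so the third implies the first.
\end{proof}

We turn to systems that share one type of component. The next result covers Theorems 4.8, 4.9, 4.12 and 4.13 of \citet{TK}.

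\begin{corollary}
Let $\alpha>0$, $p+q=n$ and $0<a\le\min(b,c)$. Let $\bm\theta$ consist of $p$ copies of $a$ and $q$ copies of $b$, and let $\bm\lambda$ consist of $p$ copies of $c$ and $q$ copies of $b$. Then $r_\theta/r_\lambda$ is increasing and $X^\lambda_{n:n}\le_{lr}X^\theta_{n:n}$.
\end{corollary}

\begin{proof}
If $c\le b$, apply Theorem \ref{th:gen}. Otherwise $\theta_i\le b\le\lambda_i$ for all $i$. As before we may take $\alpha=1$. Since $u$ decreases, $r_\lambda\le r_\theta$. Since $g$ increases, (\ref{eq:key}) gives
\[
-\frac{t\,r_\theta'(t)}{r_\theta(t)}\le g(e^{bt}-1)\le-\frac{t\,r_\lambda'(t)}{r_\lambda(t)}.
\]
Hence $F_\theta/F_\lambda$, $r_\theta/r_\lambda$ and their product are increasing.
\end{proof}

The one remaining theorem of \citet{TK}, their Theorem 4.1, was not needed above. We include it for completeness. The argument is theirs, with the classical weak majorization inequality \citep[see][]{MOA} written out.

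\begin{theorem}
If $0<\alpha\le1$ and $\bm\lambda,\bm\theta\in(0,\infty)^n$ satisfy $\bm\lambda\preceq^w\bm\theta$, then $X^\lambda_{n:n}\le_{rh}X^\theta_{n:n}$.
\end{theorem}

\begin{proof}
Fix $t>0$. By Lemma \ref{lem:ug} and the concavity of $x^\alpha$, the function $\psi(x)=(\alpha/t)\,u((xt)^\alpha)$ is decreasing and convex. Put $c_i=-\psi'(\lambda_{(i)})$ and $c_{n+1}=0$, so that $c_1\ge\cdots\ge c_{n+1}$. The tangent line inequality and summation by parts give
\[
r_\theta(t)-r_\lambda(t)\ge\sum_{i=1}^nc_i\bigl(\lambda_{(i)}-\theta_{(i)}\bigr)
=\sum_{j=1}^n(c_j-c_{j+1})\sum_{i=1}^j\bigl(\lambda_{(i)}-\theta_{(i)}\bigr)\ge0.
\]
\end{proof}

\end{document}
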